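# Worst-Case Reference Access for a Negative Logarithmic Norm in Weight-Unbalanced Directed Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence radius of the event-triggered controller of Pabon et al. is guaranteed when the Euclidean logarithmic norm of the closed-loop matrix is negative. We determine how many of $n$ robots must receive the reference, in the worst case, for this to hold when those robots and their gain are chosen optimally. On unit-weight digraphs with a spanning tree, almost all must: the number that can do without it lies between $(3.02-o(1))n/\ln n$ and $(4+o(1))n/\ln n$. The hard networks are acyclic, a class on which the condition was claimed to hold automatically. We then allow any weighted $\ell_q$ norm, with $1<q<\infty$ fixed, whose weights differ by a factor of at most $n^\theta$. If $\theta>0$ and $1/\theta$ is not an integer, the worst-case fraction of robots that can do without the reference tends to exactly $1/\lceil1/\theta\rceil$. With non-diagonal quadratic norms, access for any fixed positive fraction of the robots suffices, with a condition number independent of $n$.

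## I. INTRODUCTION

A robot team that follows a trajectory should need few direct links to its leader. The other robots can learn the trajectory from their neighbors, over one-way links used only when an event is triggered. The resulting digraph is usually not weight-balanced.

Pabon, Cardona, Ospina, Calderon and Mojica-Nava [1] analyze such teams with the logarithmic norm $\mu$. Let $L$ be the Laplacian of the followers, let $M$ mark those with access to the reference, and let $\alpha$ be their gain. When $\mu(-L-\alpha M)<0$ in the Euclidean norm, [1] obtains a convergence radius and a settling time proportional to $1/|\mu|$. Section III.c of [1] argues that this holds on every acyclic digraph rooted at the leader.

That argument gives positive eigenvalues, whereas a positive definite symmetric part is needed. Let only robot 1 have access, let robot 2 listen to robot 1, and let five further robots listen to robot 2, with unit weights. Then $x=(0,2,1,1,1,1,1)^\top$ gives $x^\top(L+\alpha M)x=-1$ for every $\alpha$. Two repairs are natural: give more robots access, or weight the norm. We determine what they cost.

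The closest earlier work is on pinning control. One well-placed informed node suffices for stability [2]. Song and Cao [3] use the symmetric part of the coupling matrix and select the nodes whose out-degree exceeds their in-degree. Diagonal Lyapunov functions for all leader-rooted digraphs are constructed in [4], but their condition number enters the resulting error bounds. For undirected graphs, [5] and [6] study how the grounded eigenvalue depends on the informed set. To our knowledge, the worst-case size of the informed set has not been determined, with or without weights in the norm. General theorems on principal submatrices [7] do not determine it, since the normalized matrix that arises here can have norm of order $\sqrt n$.

We make three contributions, all for unit-weight digraphs with a spanning tree.

1. The Euclidean condition requires access for all but $\Theta(n/\ln n)$ robots in the worst case. Our two constants are within a factor $4/3$ (Theorem 1).
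2. For weighted $\ell_q$ norms, $1<q<\infty$, we find the asymptotically exact trade-off between access and the spread $K\to\infty$ of the weights. It is a staircase in $\ln K/\ln n$, and we determine it away from its jumps (Theorem 2). On acyclic networks with $n\le K\le n^2$, the worst case needs $\Theta(n^2/K)$ informed robots (Theorem 3).
3. Non-diagonal quadratic norms of bounded condition number avoid the obstruction (Theorem 4).

Section IV extends the Euclidean result to bounded in-degrees and unequal edge weights.

*Notation:* We write $\ell=\ln n$ and $a_+=\max(a,0)$. The relation $a\sim b$ means $a/b\to1$ as $n\to\infty$. Inequalities between matrices are entrywise.

## II. PRELIMINARIES AND PROBLEM STATEMENT

*a) Graph Theory:* The followers $1,\dots,n$ form a digraph $\mathcal D$ without loops. We have $w_{ij}>0$ if $i$ listens to $j$, and $w_{ij}=0$ otherwise. The in-degree is $d_i=\sum_jw_{ij}$, and $(Lx)_i=d_ix_i-\sum_jw_{ij}x_j$. The digraph has *unit weights* if $w_{ij}\in\{0,1\}$. It is *rooted* if it has a spanning tree along which information flows from one robot to all others. In that case at most one robot has $d_i=0$.

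*b) System Model:* With hats denoting the last transmitted states, the controller of [1] is
$$\dot x_i=-\sum_jw_{ij}(\hat x_i-\hat x_j)-\alpha M_{ii}(\hat x_i-\hat x_L).$$
Here $M$ is diagonal, with $M_{ii}=1$ for *informed* robots and $M_{ii}=0$ otherwise. We write $U$ for the set of uninformed robots. The spatial coordinates share the same matrix, so we use scalar states.

Put $A=-(L+\alpha M)$. For a constant threshold $g$ and a leader speed at most $c_r$, the radius of [1] is
$$\frac{(\sqrt n\|A\|+\alpha\|M\mathbf 1\|)\,g+\sqrt n\,c_r}{|\mu(A)|},\qquad\text{provided }\mu(A)<0,$$
where $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$.

*c) Logarithmic Norms:* We consider the norms $\|x\|^q=\sum_i\pi_i|x_i|^q$, with $1<q<\infty$ and $\pi\in[1,K]^n$. The Euclidean case is $q=2$, $K=1$. Define
$$\Phi(x)=\sum_i\pi_i\operatorname{sgn}(x_i)|x_i|^{q-1}(Lx)_i .$$
The following is the usual high-gain reduction of pinning control.

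**Lemma 1.** *Some $\alpha>0$ gives $\mu(A)<0$ if and only if $\Phi(x)>0$ for every nonzero $x$ supported on $U$.*

*Proof:* The norm is continuously differentiable away from zero. Hence $-\mu(A)$ is the minimum over the unit sphere of $\Phi+\alpha\Psi$, where $\Psi(x)=\sum_{i\notin U}\pi_i|x_i|^q$; see [8]. This gives necessity. Conversely, under the stated condition $\Psi$ is bounded away from zero on the compact set $\{\|x\|=1,\ \Phi(x)\le0\}$, so any large $\alpha$ works. ∎

Call $U$ *admissible* if this condition holds for some $\pi\in[1,K]^n$. Only the ratios of the weights on $U$ matter. Let $u_{q,K}(\mathcal D)$ be the largest size of an admissible set. Let $u_{q,K}(n)$ be its minimum over rooted unit-weight digraphs on $n$ robots. We abbreviate $u_{2,1}$ to $u$.

**Problem 1.** Determine $u(n)$, the number of robots that can always be left uninformed under the condition of [1].

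**Problem 2.** Determine how much this number improves when the norm may be weighted.

## III. ACCESS DESIGN AND ITS LIMITS

We first construct the hard networks. We then match them with selection rules that work on every rooted unit-weight network.

*a) Design of the Hard Networks:* The networks have layers of equal size and geometrically increasing in-degree. Their edge probabilities have the product form of Chung and Lu [9]. Random graphs with many degree scales also appear in the study of regular subgraphs [10].

**Lemma 2.** *Let $n$ be large, $q>1$ and $\sigma>1$. Let $k$ be an integer with $2\le k\le\ell^2$ and $\sigma^{q(k-1)}\le n/\ell^9$. Split the first $kN$ robots, where $N=\lfloor n/k\rfloor$, into consecutive layers $V_1,\dots,V_k$ of size $N$. Put*
$$D_i=\ell^6\sigma^{q(a-1)}\ \ (i\in V_a),\qquad \beta=\frac{\sigma-1}{N},\qquad b_{ij}=\frac{w_{ij}}{D_i^{1-1/q}D_j^{1/q}}.$$
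*There is a rooted acyclic unit-weight digraph in which $d_i\le(1+1/\ell)D_i$ throughout the layers, and in which all sets $X,Y$ of robots in the layers satisfy*
$$\sum_{i\in X,\,j\in Y}b_{ij}\ \ge\ (1-1/\ell)\,\beta\,e(X,Y)-2n/\ell^5. \tag{1}$$
*Here $e(X,Y)$ counts the pairs $(i,j)\in X\times Y$ with $i$ in a higher layer than $j$.*

*Proof:* For $i\in V_a$ and $j\in V_{a'}$ with $a>a'$, let $i$ listen to $j$ independently with probability
$$\beta D_i^{1-1/q}D_j^{1/q}=\beta D_i\sigma^{-(a-a')}\le D_i/N\le1.$$
The expected in-degree of $i$ is at most $N\beta D_i/(\sigma-1)=D_i$. By Chernoff's bound, the in-degree exceeds $(1+1/(2\ell))D_i$ with probability at most $e^{-\ell^4/12}=o(1/n)$.

A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{-\lambda Z}\le e^{-\lambda(1-\lambda)\mathbb EZ}$ for $0<\lambda<1$. Therefore
$$\Pr\{Z\le(1-\lambda)\mathbb EZ-2n/\lambda\}\le e^{-2n}.$$
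Apply this with $\lambda=1/\ell$ to the variables $\ell^6b_{ij}\in[0,1]$. Each pair counted by $e(X,Y)$ has $\mathbb Eb_{ij}=\beta$. So (1) fails for some $X,Y$ with probability at most $4^ne^{-2n}=o(1)$.

Fix an outcome with neither kind of failure. Let every robot $i>1$ listen to $i-1$, if it does not already. The digraph is now rooted and still acyclic. Inequality (1) is preserved, and each in-degree grows by at most $1\le D_i/(2\ell)$. ∎

*b) The Euclidean Logarithmic Norm:* To select $U$, we sample robots whose in-degrees lie near a common scale and delete those that are too strongly coupled. This is the alteration method [11]. Put $c_0=\frac14+4\ln2>3.02$.

**Lemma 3.** *Let $V_0$ be a set of robots with $1\le d_i\le D$.*

*(a) For arbitrary edge weights, $u(\mathcal D)\ge |V_0|/(4\ln 4D)$.*

*(b) Suppose that the weights are unit weights, $0<\eta<1$, and $d_i\ge4/\eta^3$ on $V_0$. Then*
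$$u(\mathcal D)\ge\frac{(1-\eta)^2(c_0-2\eta)\,|V_0|}{\ln(16D/\eta^2)}.$$

*Proof:* On $V_0$ define $S_{ij}=(w_{ij}+w_{ji})/\sqrt{d_id_j}$. For $x_i=f_i/\sqrt{d_i}$ supported on $V_0$ we have $\Phi(x)=f^\top(I-S/2)f$. Thus $U\subseteq V_0$ is admissible if some positive vector $v$ satisfies
$$\sum_{j\in U}S_{ij}v_j<2v_i\qquad(i\in U), \tag{2}$$
because the corresponding submatrix of $S$ then has spectral radius below 2.

Fix $T>0$ and put $r_i=\sqrt{d_i/T}$. Every vector $y$ with $0\le y_i\le r_i$ satisfies
$$y^\top Sy=2\sum_i\frac{y_i}{\sqrt{d_i}}\sum_j w_{ij}\frac{y_j}{\sqrt{d_j}}\le2\sum_iy_ir_i. \tag{3}$$

(a) Let $y_i=r_i$ if $r_i\le1$, and $y_i=0$ otherwise. Sample the robots independently with probabilities $y_i$. Delete a sampled robot $i$ if the sum of $S_{ij}$ over all sampled $j$ is at least 2. Since $S_{ii}=0$, Markov's inequality bounds the conditional probability of deletion by $(Sy)_i/2$. The survivors satisfy (2) with $v=\mathbf 1$. Taking expectations and using (3),
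$$u(\mathcal D)\ge\sum_ir_i(1-r_i)_+.$$
Integrate with respect to $\ln T$ over $1\le T\le4D$. Each $r_i$ covers $[1/2,1]$, and $|d\ln T|=2\,|dr_i|/r_i$. So each robot contributes at least $2\int_{1/2}^1(1-r)\,dr=1/4$.

(b) Let $y_i=\min(1,r_i)$ if $r_i\le4$, and $y_i=0$ otherwise. Put $z=Sy$ and $v_i=\max(1,z_i/2)$. Sample robot $i$ independently with probability $p_i=(1-\eta)y_i/v_i$ if $z_i\le8$, and $p_i=0$ otherwise. Since $2/z+z/8\ge1$ for $z>0$,
$$p_i\ge(1-\eta)\,y_i\,(1-z_i/8).$$

Let $Z_i$ be the sum of $S_{ij}v_j$ over the sampled $j$. It is independent of whether $i$ is sampled, and $\mathbb EZ_i\le(1-\eta)z_i\le2(1-\eta)v_i$. Each term is at most $2\eta^3$, because $S_{ij}\le\eta^3/2$ and sampled robots have $v_j\le4$. Hence $\operatorname{Var}Z_i\le4\eta^3v_i$, and Chebyshev's inequality gives $\Pr\{Z_i\ge2v_i\}\le\eta$.

Delete the sampled robots with $Z_i\ge2v_i$. The survivors satisfy (2), so by (3),
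$$u(\mathcal D)\ge(1-\eta)\sum_ip_i\ge(1-\eta)^2\sum_i\min(1,r_i)\,(1-r_i/4)_+ .$$
Integrate with respect to $\ln T$ over $1/16\le T\le D/\eta^2$. Each $r_i$ covers $[\eta,4]$, and
$$2\int_\eta^4\min(1,r)\Big(1-\frac r4\Big)\frac{dr}r\ge c_0-2\eta.\qquad∎$$

We can now answer Problem 1.

**Theorem 1.** *As $n\to\infty$,*
$$(c_0-o(1))\frac n{\ln n}\ \le\ u(n)\ \le\ (4+o(1))\frac n{\ln n}.$$
*The upper bound holds already for rooted acyclic unit-weight digraphs.*

*Proof:* For the lower bound, fix $\eta\in(0,1)$. If at least $\eta n$ robots have $1\le d_i<4/\eta^3$, Lemma 3(a) gives an admissible set of size linear in $n$. Otherwise Lemma 3(b) applies with $|V_0|\ge(1-\eta)n-1$ and $D=n$. Let $n\to\infty$ and then $\eta\to0$.

For the upper bound, use Lemma 2 with $q=2$, $k=\lfloor\ell^2\rfloor$ and $\sigma^{2(k-1)}=n/\ell^9$. Then $\sigma-1\sim1/(2\ell)$ and $\beta\sim\ell/(2n)$.

Let an admissible set meet the layers in a set $X$ of size $s\ge n/\ell$. Then $e(X,X)\ge s(s-N)/2$. Take $x_i=D_i^{-1/2}$ on $X$ and zero elsewhere. By (1),
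$$0<\Phi(x)\le(1+1/\ell)s-(1-1/\ell)\,\beta\,\frac{s(s-N)}2+\frac{2n}{\ell^5}.$$
Dividing by $s$ gives $s\le N+(2+o(1))/\beta=(4+o(1))n/\ell$. Fewer than $k$ robots lie outside the layers. ∎

**Remark 1.** The obstruction is visible in the motion of the team. Suppose that $x$ is supported on $U$ and $x^\top Lx<0$. Start from disagreement $x$, with fresh samples and a resting leader. The Euclidean disagreement then increases initially, whatever the gain and the trigger. The team is still stable if a root is informed, but the condition of [1] cannot certify it.

*c) Weighted Logarithmic Norms:* For a set $U$ of robots with positive in-degrees, let $P=(w_{ij}/d_i)_{i,j\in U}$. We use the standard M-matrix choice of weights (compare [4]). Suppose that a positive vector $c$ satisfies
$$c_j=1+\sum_{i\in U}c_iP_{ij}\qquad(j\in U), \tag{4}$$
and take $\pi_i=c_i/d_i$. Young's inequality $|x_i|^{q-1}|x_j|\le(1-1/q)|x_i|^q+|x_j|^q/q$ gives, for $x$ supported on $U$,
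$$\Phi(x)\ge\frac1q\sum_{j\in U}\Big(c_j-\sum_{i\in U}c_iP_{ij}\Big)|x_j|^q=\frac1q\sum_{j\in U}|x_j|^q. \tag{5}$$
So any subset of $U$ on which $c_i/d_i$ varies by a factor of at most $K$ is admissible. The next lemma keeps $c$ bounded.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $B=B(\eta)\ge1$ with the following property. Every rooted unit-weight digraph has a set $U$ of at least $(1-\eta)n-1$ robots of positive in-degree for which all row and column sums of $G=\sum_{t\ge0}P^t$ are at most $B$.*

*Proof:* Put $\gamma=\eta/4$ and choose an integer $m\ge1/\gamma$ with $e^{-\gamma m/8}\le\gamma$. Fix a spanning tree. Remove its root and the least populated class of depths modulo $m$. This removes at most $1+\gamma n$ robots.

Next mark all $n$ robots independently with probability $\gamma$. Remove the marked robots, and also every robot with $d_i\ge m$ that has fewer than $\gamma d_i/2$ marked in-neighbors. By Chernoff's bound this removes at most $2\gamma n$ robots in expectation. Fix an outcome that meets this bound.

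Consider the walk that moves to a uniformly chosen in-neighbor and stops at a removed robot. From any start, the tree path toward the root meets a removed robot or a robot of in-degree at least $m$ within $m-1$ steps. Until then, each step along this path has probability at least $1/m$. At a remaining robot of in-degree at least $m$, the next step stops the walk with probability at least $\gamma/2$.

The walk therefore stops within $m$ steps with probability at least $\gamma m^{-m}/2$. The row sums of $G$ are the expected stopping times, so they are at most $R=2m^{m+1}/\gamma$.

At most $\gamma n$ columns of $G$ have sum greater than $B=R/\gamma$. Remove those robots too. This can only decrease the remaining entries of $G$. ∎

**Theorem 2.** *Fix $1<q<\infty$. Let $K=K(n)\to\infty$ with $\ln K/\ln n\to\theta\in[0,\infty)$. Then*
$$u_{q,K}(n)\sim\begin{cases}n\ln K/\ln n&\text{if }\theta=0,\\[2pt] n/\lceil1/\theta\rceil&\text{if }\theta>0\text{ and }1/\theta\notin\mathbb Z.\end{cases}$$
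*The same holds if the minimum is restricted to acyclic digraphs.*

*Proof:* Take $U$ from Lemma 4 and let $c_j$ be the column sums of $G$. They satisfy (4) and lie in $[1,B]$, so $c_i/d_i\in[1/n,B]$. Cover this range by $\lceil\ln(Bn)/\ln K\rceil$ intervals of ratio $K$, and keep the robots in the most populated one. By (5),
$$u_{q,K}(n)\ge\frac{(1-\eta)n-1}{\lceil\ln(Bn)/\ln K\rceil}.$$
Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound.

The upper bound is trivial for $\theta>1$, so let $\theta<1$. Fix $\eta\in(0,1)$ and put
$$\tau=(4K)^{1/q},\qquad\sigma=\frac{7\tau}\eta,\qquad k=1+\Big\lfloor\frac{\ln(n/\ell^9)}{q\ln\sigma}\Big\rfloor .$$
Since $q\ln\sigma=\ln K+O(1)$, we have $k\sim\ell/\ln K$ if $\theta=0$, and eventually $k=\lceil1/\theta\rceil$ otherwise. For large $n$ we have $2\le k\le\ell$, so Lemma 2 applies. Put $s=\lceil\eta N\rceil$. Then $\beta s\ge6\tau$.

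Suppose that an admissible set has at least $N+2s$ robots in the layers. Let $Y$ be the first $s$ of them and $X$ the last $s$. Every robot of $X$ lies in a higher layer than every robot of $Y$. Let
$$X_0=\Big\{i\in X:\ \sum_{j\in Y}b_{ij}<3\tau\Big\}.$$
By (1), $3\tau|X_0|\ge4\tau|X_0|-2n/\ell^5$. Hence $|X_0|\le2n/\ell^5\le s/2$ for large $n$.

Take $x_j=D_j^{-1/q}$ on $Y$, $x_i=\tau D_i^{-1/q}$ on $X\setminus X_0$, and zero elsewhere. Let $\pi\in[1,K]^n$ be arbitrary. A robot $j\in Y$ contributes at most $\pi_jd_j/D_j\le2K$ to $\Phi(x)$. A robot $i\in X\setminus X_0$ contributes at most
$$\pi_i\tau^{q-1}\Big(\tau\frac{d_i}{D_i}-\sum_{j\in Y}b_{ij}\Big)\le-\pi_i\tau^q\le-4K.$$
Thus $\Phi(x)\le2Ks-4K(s/2)=0$, a contradiction.

Every admissible set therefore has at most $N+2s+k\le(1+2\eta+o(1))n/k$ robots. Let $\eta\to0$. ∎

In particular, a spread of $n^{0.99}$ still leaves half of the team in need of the reference, asymptotically. On acyclic networks we can follow the trade-off down to a single informed robot.

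**Theorem 3.** *Fix $1<q<\infty$ and let $n\le K\le n^2$. The maximum of $n-u_{q,K}(\mathcal D)$ over rooted acyclic unit-weight digraphs is $\Theta(n^2/K)$, with constants depending only on $q$. For $K=n^2$, informing the root suffices.*

*Proof:* Process each robot after all those that listen to it, starting from $U=\emptyset$. Compute $c_j=1+\sum_{i\in U}c_iw_{ij}/d_i$, and put $j$ in $U$ if $d_j>0$ and $c_j\le K/n$. Then (4) holds and $c_j/d_j\in[1/n,K/n]$ on $U$, so $U$ is admissible. Summing the recursion over all robots gives $\sum_{j\notin U}c_j=n$. Hence fewer than $n^2/K$ robots besides the root are informed.

For the converse, put $h=\lfloor n^2/(2^{q+6}K)\rfloor$. The root must always be informed, so we may assume $h\ge1$. Since $h\le n/128$, there is a multiple $N$ of $h$ in $[n/4,n/3]$. Use the following network:

- $h$ hubs listen to the root;
- $N$ relays each listen to one hub, with $N/h$ relays per hub;
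- $N$ sinks each listen to all relays;
- all other robots listen to the root.

Suppose that at most $h/4$ robots are informed. Among the $h$ groups formed by a hub and its relays, at least $3h/4$ are entirely uninformed. Put $x=2$ on those groups, $x=1$ on the uninformed sinks, and zero elsewhere.

Relays contribute zero to $\Phi(x)$, and each hub contributes at most $2^qK$. There are at least $N/2$ uninformed sinks, each with $(Lx)_i\le N-3N/2$. Thus $\Phi(x)\le2^qKh-N^2/4\le0$ for every $\pi\in[1,K]^n$. More than $h/4$ robots must therefore be informed. ∎

*d) Non-Diagonal Norms:* The obstruction disappears when the norm may couple different robots. The proof uses monotone time weights, a device that goes back to Beurling [12].

**Theorem 4.** *Let $0<\eta<1$. In every rooted unit-weight digraph, one can inform at most $\eta n+1$ robots and choose $\alpha$ so that $\mu(A)<0$ in a norm $\sqrt{x^\top Qx}$, where $Q$ has condition number at most $6B(\eta)^2$.*

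*Proof:* Take $U$ from Lemma 4. Let $\Lambda=\operatorname{diag}(d_i)_{i\in U}$, $L_U=\Lambda(I-P)$ and $E(t)=e^{-L_Ut}$. Since $L_U$ is a nonsingular M-matrix with nonnegative row sums, $E(t)$ is nonnegative, has row sums at most 1, and decays exponentially. Moreover,
$$\int_0^\infty|\dot E|\,dt\le\int_0^\infty E\,\Lambda(I+P)\,dt=G(I+P)\le2G.$$

The function $\omega_i(t)=\sum_j|\dot E_{ij}(t)|$ is positive because $\dot E$ is invertible. It is nonincreasing because $\dot E(t+s)=\dot E(t)E(s)$. For $x\in\mathbb R^U$ define
$$V(x)=\sum_i\int_0^\infty\frac{(\dot E(t)x)_i^2}{\omega_i(t)}\,dt.$$
A shift of the integration variable shows that $V(E(s)x)\le V(x)$.

Cauchy–Schwarz in $j$ gives $(\dot Ex)_i^2\le\omega_i\sum_j|\dot E_{ij}|x_j^2$, so $V(x)\le2B\|x\|_2^2$. Cauchy–Schwarz in $t$, applied to $x_i=-\int_0^\infty(\dot Ex)_i\,dt$, gives $\|x\|_2^2\le2B\,V(x)$.

Add a small positive multiple of $\int_0^\infty\|E(t)x\|_2^2\,dt$ to $V$. The resulting form has a matrix $Q_U$ with spectrum in $[1/(2B),3B]$, and $x^\top Q_UL_Ux>0$ for $x\ne0$. Put $Q=Q_U\oplus I$. Then $-x^\top QAx=x^\top QLx+\alpha\sum_{i\notin U}x_i^2$, and the compactness argument of Lemma 1 applies. ∎

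**Remark 2.** The restriction $q<\infty$ in Theorem 2 is necessary. If a root is informed, then $v=\mathbf 1-\eta A^{-1}\mathbf 1$ is positive and $Av<0$ for every $\eta>0$. So $\mu(A)<0$ in the norm $\max_i|x_i|/v_i$, as is well known.

## IV. EXAMPLES AND SPARSE NETWORKS

*a) Directed Trees:* On unit-weight directed trees, the Euclidean condition needs exactly $\lceil n/5\rceil$ informed robots in the worst case.

Indeed, the root must be informed. On the other robots, $S$ is the adjacency matrix of the underlying forest. A tree with at most four vertices has spectral radius below 2. Repeatedly inform a deepest non-root robot whose remaining subtree has at least five vertices, and set that subtree aside. This leaves uninformed components of size at most four, and uses at most $1+\lfloor(n-1)/5\rfloor=\lceil n/5\rceil$ informed robots.

For the converse, attach $\lfloor(n-1)/5\rfloor$ four-leaf stars, and any leftover robots, to the root. Each star has spectral radius 2, so it needs an informed robot.

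*b) Unequal Priorities:* Take $m$ robots, and let robot $i$ listen to every $j<i$ with weight $2^{i+j}$. Then $d_i\le4^i$. Putting $x_i=2^{-i}$ on any three robots and zero elsewhere gives $x^\top Lx\le3-3=0$. So the Euclidean condition allows at most two uninformed robots, however large $m$ is.

*c) The General Trade-Off:* This example and Theorem 1 together describe the worst case for all degree and weight bounds.

**Theorem 5.** *Let $1\le\Delta<n$ be an integer and let $W\ge1$. Consider rooted digraphs in which each robot has at most $\Delta$ in-neighbors and all edge weights lie in $[1,W]$. The minimum of $u(\mathcal D)$ over this class is*
$$\Theta\!\left(\frac n{\min\{\Delta,\ \ln(2\Delta W)\}}\right),$$
*with absolute constants. The same holds for the acyclic members of the class.*

*Proof:* At least $n/2$ robots have $1\le d_i\le\Delta W$. Lemma 3(a) gives $u(\mathcal D)\ge n/(8\ln(4\Delta W))$. By Turán's bound [11], these robots also contain a set of size at least $n/(4\Delta+2)$ with no internal edges. Such a set is admissible.

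For the upper bound, chain $\lceil n/m\rceil$ copies of an $m$-robot block. Let the first robot of each copy listen, with unit weight, to the first robot of the preceding copy. Keep the first $n$ robots. The blocks used below have edges only from lower to higher indices, so truncation changes no remaining in-degree. The added edges preserve the degree bounds used in their analysis, so that analysis applies to each copy.

The network of Theorem 1 with $m=\Delta$ gives $u(\mathcal D)=O(n/\ln(2\Delta))$; for bounded $\Delta$ this is trivial. The network of part b) with $m=\min\{\Delta,\lfloor\log_4W\rfloor\}$ gives $u(\mathcal D)\le4n/m$ whenever $m\ge1$. For this $m$,
$$\min\{\Delta,\ln(2\Delta W)\}=O\big(\max\{\ln(2\Delta),m\}\big),$$
so one of the two networks attains the claimed order. ∎

## V. CONCLUSION

Acyclicity does not make the Euclidean logarithmic norm negative. Even with unit weights and the best choice of informed robots and gain, the condition of [1] can require access for all but $\Theta(n/\ln n)$ robots. No rooted unit-weight network is worse in order. Diagonal weights relieve this only at the rates in Theorems 2 and 3. An analysis of general networks with few informed robots and a well-conditioned norm must therefore leave the weighted $\ell_q$ family with $1<q<\infty$, as Theorem 4 and Remark 2 do. We have not determined the exact constant in Theorem 1, nor the behavior at the jumps $1/\theta\in\mathbb Z$ in Theorem 2.
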